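# When Do Biased Tables Determine a Bayesian Network? A Dichotomy for Combining Knowledge from Selected Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

The tables of a Bayesian network are often obtained from different sources, each of which observes a selected part of the population. Druzdzel and Díez showed that inserting such tables into the causal graph can produce a badly wrong model, and gave two sufficient conditions for using them as they stand. We ask when the tables can be *corrected*, by any method, once the selection probabilities are known. We answer this question for every graph with a selection variable and every assignment of tables to sources, each source having its own selection probabilities. Some population always reproduces all the tables. If a simple graphical criterion holds, that population is unique and can be found by iterative scaling. If it fails, there are open sets of strictly positive inputs that fit arbitrarily many populations, and finding even one of them approximately is PPAD-complete for that fixed graph and assignment. The hard case already occurs with three variables and one hospital.

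**Keywords:** Bayesian networks, selection bias, combining knowledge, identifiability, iterative scaling, PPAD.

## 1. Introduction

A Bayesian network is usually quantified one table at a time. A prevalence may come from a census, a sensitivity from a published hospital study, and a third table from an expert who works at another clinic. The underlying records are often unavailable.

Druzdzel and Díez (2003) showed that selection alone can make the resulting model wrong by orders of magnitude. They identified the tables that selection leaves unchanged, and a class of *linearly ordered* graphs in which tables from one subpopulation give a correct model of that subpopulation. For other graphs they proposed adding links. They also pointed out the difficulty that remains: experts can supply neither the general-population tables nor the enlarged subpopulation tables.

We study a third possibility. Keep the causal graph, accept the biased tables that the sources can supply, and solve for the population that would have produced them. This requires the table of the selection variable, which may be fixed by a study protocol or elicited with the other tables. Our main result is a necessary and sufficient graphical condition for the solution to be always unique. The same condition separates the cases solvable in polynomial time from those that are as hard as finding a Nash equilibrium.

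Most later work on selection leaves the mechanism unknown and asks which quantities can be recovered regardless (Bareinboim et al., 2014; Correa et al., 2019; Tikka et al., 2021; Lee et al., 2024; Chen and Mooij, 2026). Evans and Didelez (2015) and Armen and Evans (2018) exploit algebraic constraints on the joint selected distribution. With a known mechanism, complete records can be reweighted (Vardi, 1985), and so can a single diagnostic table (Begg and Greenes, 1983). These methods do not cover a collection of conditional tables in which the correction of each depends on the corrected values of the others.

The closest computational work is that of Peng and Ding (2005), who fit a network to constraints that are assumed consistent and refer to one population. For independent variables and a single source, our equations are the classical multi-marginal scaling system, which has a unique solution (Franklin and Lorenz, 1989; Carlier and Laborde, 2020). Our positive result uses those classical tools, and our negative result shows that they cover every case in which uniqueness is guaranteed.

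Section 2 states the problem, and Section 3 gives one example of each outcome. Section 4 contains the criterion and the method of correction. Section 5 discusses their scope, and the Appendix proves the main theorem.

We write $\mathrm{pa}(i)$ for the parents of node $i$ and $\mathrm{fa}(i)=\{i\}\cup\mathrm{pa}(i)$ for its family. A node is not its own ancestor. The words *first*, *earlier* and *later*, applied to nodes, refer to a fixed topological order.

## 2. Conceptual Framework

### 2.1 Sources and Designs

Let $G$ be an acyclic directed graph on $V\cup\{S\}$. The selection variable $S$ has no children, and its parents form the set $W$. Nodes that are not ancestors of $S$ have the same table in every source (Druzdzel and Díez, 2003, Theorem 1) and do not affect the other tables. We delete them, so every node of $V$ is an ancestor of $S$.

A *design* consists of $G$ and a source $\sigma(i)\in\{0,1,2,\dots\}$ for each $i\in V$. Source $0$ is the general population. A node is *unbiased* if its source is $0$, and *biased* otherwise.

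An *instance* of the design specifies:

- a finite state space for each node;
- for each source $k\ge1$, the probability $w_k(x_W)\in(0,1]$ of being selected into it, with $w_0=1$;
- for each node $i$, a strictly positive reported table $\eta_i(x_i\mid x_{\mathrm{pa}(i)})$.

We denote by $\tau$ the smallest entry of these tables.

### 2.2 Reconciling the Tables

Strictly positive tables $\theta=(\theta_i)$ define a population and its sources:
$$P(x)=\prod_{i\in V}\theta_i(x_i\mid x_{\mathrm{pa}(i)}),\qquad Q_k(x)\propto P(x)\,w_k(x_W).$$
We call $\theta$ a *solution* if $Q_{\sigma(i)}(x_i\mid x_{\mathrm{pa}(i)})=\eta_i(x_i\mid x_{\mathrm{pa}(i)})$ for all $i$ and $x$. It is a *$\delta$-solution* if these equalities hold within a factor $e^{\pm\delta}$. Multiplying $w_k$ by a constant changes nothing.

Let $\lambda_i(x,u)=E_P[w_{\sigma(i)}\mid X_i=x,\ X_{\mathrm{pa}(i)}=u]$, which lies in $[\tau,1]$. In each row $u$, Bayes' theorem gives
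$$Q_{\sigma(i)}(x\mid u)\ \propto\ \theta_i(x\mid u)\,\lambda_i(x,u). \tag{1}$$

### 2.3 The Computational Problem

The *reconciliation problem* of a design is to find a $\delta$-solution, given an instance and $\delta\in(0,1]$. The design is fixed and the state spaces vary. Input numbers are fractions with numerator and denominator written in unary. Ordinary inference therefore takes polynomial time, and hardness cannot come from inference or from numerical precision.

PPAD is the class of search problems that reduce to finding an approximate Brouwer fixed point (Papadimitriou, 1994). Its complete problems are believed to have no polynomial algorithm.

## 3. Successes and Failures of Correction

### 3.1 A Correct Model Without Added Links

In the second example of Druzdzel and Díez, a disease has two symptoms, both of which affect admission. All three tables come from the hospital, and their product is the wrong model.

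**Analysis of the example.** Fix the state of the disease. The symptoms are then independent in the population, so their odds ratio in the hospital equals that of the admission table. The reported tables give their two margins, and a $2\times2$ distribution is determined by its margins and its odds ratio. With the hospital prevalence, we obtain the joint hospital distribution. Dividing by the admission probabilities and normalizing gives the population.

### 3.2 Two Populations with the Same Tables

Consider binary variables: a disease $X$, its symptom $T$, and an unrelated condition $R$. The only link among them is $X\to T$. Admissions per thousand are as follows.

| | $R=T$ | $R\ne T$ |
|---|---|---|
| $T=X$ | 23 | 3 |
| $T\ne X$ | 567 | 27 |

A census reports that $X$ has prevalence $1/2$. The hospital reports that $R$ has prevalence $1/2$, and that $T\neq X$ with probability $6/7$ for each value of $X$.

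Take a population in which the symptom has sensitivity $0.6$ and specificity $0.9$, and $P(R=1)=3/4$. A thousand healthy people produce $43.2$ admissions with the symptom and $7.2$ without it. A thousand sick people produce $64.8$ without it and $10.8$ with it. Of these $126$ admissions, $63$ have $R=1$. All the reports are matched.

Now exchange the values $0$ and $1$ of every variable. The admission table and the reports are unchanged. The population, however, has sensitivity $0.9$, specificity $0.6$, and $P(R=1)=1/4$.

**Analysis of the example.** The correction for $T$ depends on the true table of $R$, and conversely. This feedback has more than one fixed point. The probability of disease in a person without the symptom is $4/13$ in one population and $1/7$ in the other.

### 3.3 Discussion

Feedback is present in both examples, so it does not explain the difference. Neither does the number of biased tables. Theorem 4 will show that the second design has a unique solution if the prevalence of $X$ is taken from the hospital instead of the census. What matters is the arrangement of the tables that correct one another.

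## 4. How to Reconcile Subpopulation Tables

### 4.1 Finding a Compatible Population

**Theorem 1** *Every instance has a solution. For given selection tables and almost all reported tables, there are finitely many.*

**Proof** For an array $\ell=(\ell_i(x,u))$ with entries in $[\tau,1]$, define $\theta_i(x\mid u)\propto\eta_i(x\mid u)/\ell_i(x,u)$. Let $F(\ell)$ be the array $\lambda$ of this network. By (1), the solutions correspond to the fixed points of $F$. These form a nonempty compact set by Brouwer's theorem.

The map from $\theta$ to the tables seen by the sources is a smooth map between manifolds of equal dimension. By Sard's theorem, almost every $\eta$ has a discrete preimage, which is then finite. ∎

Thus no disagreement among the sources can ever show up as an inconsistency of their tables.

### 4.2 Deciding Whether the Population Is Determined

The *moral graph* of $G$ joins any two nodes that belong to a common family, including the family of $S$. For $i\in V$, delete $\mathrm{pa}(i)$ from the moral graph and let $N_i$ be the connected component containing $S$.

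**Definition 2** *Write $j\prec i$ if $\mathrm{fa}(j)\cap N_i=\emptyset$. Two distinct nodes are* coupled *if neither $j\prec i$ nor $i\prec j$. A* block *is a connected component of the coupling relation restricted to the biased nodes.*

When $j\prec i$, the table of $j$ plays no part in correcting the table of $i$. Blocks are analogous to the components of the relevance graph that Koller and Milch (2003) use for games.

**Definition 3** *A block $K$ is* regular *if:*

- *(C1) all nodes of $K$ have the same parents outside $K$;*
- *(C2) whenever a node of $K$ has two parents in $K$, one is a parent of the other;*
- *(C3) either $K$ uses one source, or it uses exactly two and coupled nodes of $K$ always have different sources.*

These conditions can be checked in time polynomial in the size of the graph.

**Theorem 4** *For every design the following holds.*

*(a) If all blocks are regular, every instance has exactly one solution, and the reconciliation problem is solvable in polynomial time.*

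*(b) If some block is not regular, then for every $M$ there are state spaces and a nonempty open set of instances that have at least $M$ solutions each. The reconciliation problem is PPAD-complete, even for a fixed $\delta>0$ that depends only on the design.*

The Appendix contains the proof. Condition (C2) is a local form of linear ordering. The global form yields a strong guarantee.

**Corollary 5** *Suppose that $G$ is linearly ordered, that is, any two parents of a node (including $S$) are linked. Then the solution is unique for every assignment of sources.*

**Proof** Starting at $S$, pass repeatedly to the last parent. This lists the nodes as a chain in which the parents of each node lie in the family of its predecessor. Hence $N_i$ consists of $i$ and the later nodes, and every block is a single node. ∎

**Corollary 6** *Let a disease have conditionally independent symptoms, all of them parents of $S$. Uniqueness is guaranteed exactly when the biased symptom tables all come from one source or number at most two. The source of the prevalence is irrelevant.*

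**Proof** The disease precedes every symptom under $\prec$, and any two symptoms are coupled. The biased symptoms form one block, which satisfies (C1) and (C2). It remains to apply (C3). ∎

In Section 3.2, the block $\{T,R\}$ violates (C1), so that three-variable design is PPAD-complete. If $X$ is also taken from the hospital, the block becomes $\{X,T,R\}$, which is regular.

When all blocks are regular, the population is computed as follows.

1. Copy the unbiased tables.
2. Process the blocks in decreasing order of $\prec$.
3. For a single node, divide its table by $\lambda_i$ and normalize the rows.
4. For a larger block with one source, use iterative proportional fitting.
5. For a block with two sources, alternate the two updates in Equation 3 of the Appendix.

## 5. Conclusions

Tables from selected sources can be combined much more widely than direct insertion allows, and Theorem 4 gives the exact limit. Its test uses only the graph and the origin of each table. It can therefore guide the choice of sources before any number is collected. That choice is not obvious: replacing a biased table by an unbiased one can destroy uniqueness, and so can consulting an additional hospital.

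The theorem assumes that the selection probabilities are positive and known up to scale, and that the conditional tables are the only other data. Its criterion concerns all finite state spaces, so an irregular design may still have a unique solution for particular numbers or small state spaces. Finally, every source is allowed to depend on all of $W$. If some sources are known to ignore part of $W$, the criterion remains sufficient, and we leave the exact condition for that refinement open.

## Appendix. Proof of Theorem 4

We first establish some graphical facts and prove part (a). For part (b), we show that three small designs simulate circuits, and that every irregular block contains one of them.

### A.1 Graphical Preliminaries

**Proposition 7**

*(a) Every node that is not an ancestor of $i$, including $i$, lies in $N_i$.*

*(b) If $\mathrm{pa}(j)\cap N_i=\emptyset$, then $N_i\subseteq N_j$.*

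*(c) The relation $\prec$ is a strict partial order, and $j\prec i$ implies that $j$ is an ancestor of $i$. Of any two blocks, one lies entirely below the other.*

*(d) Under each $Q_k$, the variable $X_i$ is independent of the variables outside $N_i$ given its parents. Its conditional table does not involve any $\theta_j$ with $j\prec i$.*

**Proof** (a) A directed path from such a node to $S$ avoids $\mathrm{pa}(i)$.

(b) The set $N_i$ is connected, contains $S$, and avoids $\mathrm{pa}(j)$.

(c) The first sentence follows from (a) and (b). Nodes in different blocks are comparable. If $j\prec i$ lie in different blocks and a biased $j'$ is coupled with $j$, then $j'\prec i$, since otherwise $j\prec i\prec j'$. The same argument applies on the side of $i$.

(d) The distribution $Q_k$ is proportional to a product of factors on complete sets of the moral graph. A factor that meets $N_i$ involves only $N_i\cup\mathrm{pa}(i)$. All other factors cancel from the conditional distribution of the variables in $N_i$ given the rest. ∎

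Fix $l\in V$. A *spring* of $l$ is a node $t\in N_l$ with $\mathrm{pa}(t)\subseteq\mathrm{pa}(l)$. By Proposition 7(b), it satisfies $N_l\subseteq N_t$. Its *basin* $\mathcal B(t)$ consists of $t$ and the endpoints of directed paths from $t$ whose nodes, except possibly the last, lie in $N_l$. A spring has no parent in $N_l$, so it belongs to no other basin.

**Proposition 8**

*(a) A node lies in some basin if and only if its family meets $N_l$. The intersection graph of the basins is connected. A basin that does not contain $S$ consists of ancestors of $l$.*

*(b) Let $e$ be an ancestor of $l$ with $e\not\prec l$. There are distinct springs $t_0,\dots,t_m$ and nodes $c_k\in\mathcal B(t_k)\cap\mathcal B(t_{k+1})$, all ancestors of $l$, such that $e\in\mathcal B(t_0)$, $S\in\mathcal B(t_m)$, and $e\notin\mathcal B(t_k)$ for $k\ge1$. Every $t_k$ is coupled with $l$.*

**Proof** (a) From any node of $N_l$, moving repeatedly to a parent outside $\mathrm{pa}(l)$ stays in $N_l$ and ends at a spring. This gives the first claim. Two morally adjacent nodes of $N_l$ lie in some family $\mathrm{fa}(c)$, and $c$ belongs to every basin containing either of them. This gives the second, because $N_l$ is connected. The third holds because a non-ancestor of $l$ has a directed path to $S$ inside $N_l$.

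(b) Take a shortest chain of intersecting basins from one containing $e$ to one containing $S$. Only the first contains $e$ and only the last contains $S$. By (a), each $c_k$ is an ancestor of $l$. Each spring has a directed path, possibly of length zero, to $e$ or to some $c_k$, so it is an ancestor of $l$ too. An ancestor of $l$ that lies in $N_l$ is coupled with $l$. ∎

Suppose that $K$ satisfies (C1), with outside parents $Z$. No node of $Z$ descends from $K$, and a directed path can enter $K$ only from $Z$. This has two consequences, which we use freely:

- a directed path between nodes of $K$ stays in $K$;
- for $l\in K$, a spring of $l$ whose basin meets $K$ belongs to $K$.

**Proposition 9** *Let $K$ satisfy (C1) and (C2), and let $y\in K$. Let $T_y$ consist of $y$ and its descendants in $K$.*

*(a) Every spring of $y$ in $K$ has a directed path to $S$ that avoids $\mathrm{pa}(y)$.*

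*(b) All parents of nodes of $T_y$ lie in $T_y\cup\mathrm{pa}(y)$. Hence a directed path that starts outside $T_y$ and avoids $\mathrm{pa}(y)$ also avoids $\mathrm{pa}(v)$ for every $v\in T_y$.*

**Proof** (a) Let $t$ be the spring and suppose that $S\notin\mathcal B(t)$. By Proposition 8(a), $\mathcal B(t)$ lies in $K$ and meets another basin $\mathcal B(t')$. The first common node $c$ has parents $p\in\mathcal B(t)\cap N_y$ and $p'\in\mathcal B(t')\cap N_y$. They are distinct by the choice of $c$, and they lie in $K$ because $Z\subseteq\mathrm{pa}(y)$. By (C2) they are linked. The head of that link is an earlier common node, a contradiction.

(b) Use induction along the topological order. A node of $T_y\setminus\{y\}$ has a parent $p\in T_y$. Any parent of it outside $T_y$ is also a parent of $p$, by (C1) or (C2). ∎

### A.2 Regular Blocks

**Proposition 10** *Let $K$ be regular, and fix positive tables at all other nodes. The equations of the nodes of $K$ have exactly one solution $\theta_K$. They can be satisfied within $e^{\pm\delta}$ in polynomial time.*

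**Proof** Existence follows from Theorem 1 by treating the other nodes as unbiased. By (C1),
$$P(x_K\mid x_Z)=\prod_{i\in K}\theta_i,\qquad Q_k(x_K\mid x_Z)\propto g_k(x_K,x_Z)\prod_{i\in K}\theta_i . \tag{2}$$
Here $g_k=E_P[w_k\mid x_K,x_Z]\in[\tau,1]$ is known, because it does not involve $\theta_K$.

*One source.* Fix $x_Z$, write $Q$ for the selected distribution in (2), and put $F_i=\mathrm{fa}(i)\cap K$. By (C2), the parents of $i$ in $K$ all lie in $F_p$, where $p$ is the last of them. The reported tables therefore determine every margin $Q(x_{F_i})$ recursively.

If $Q'$ comes from another solution, then $\log(Q/Q')$ is a sum of functions of the $x_{F_i}$. The margins agree, so $\sum(Q-Q')\log(Q/Q')=0$ and $Q=Q'$. This is the usual log-linear uniqueness argument (Birch, 1963). Equation 2 then determines $\theta_K$.

For the computation, start with $R\propto g_k$. While some margin of $R$ differs from its target by more than $\xi=\delta\tau^{|V|}/4$ in $L^1$, rescale $R$ to fit that margin. The step lowers the relative entropy of $Q$ with respect to $R$ by that of the corresponding margins (Csiszár, 1975), hence by at least $\xi^2/2$. The initial value is at most $\log(\Omega/\tau)$, where $\Omega$ is the number of joint states. So polynomially many steps suffice, even when the scaling factors are rounded to polynomially many bits.

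The target margins are at least $\tau^{|V|}$, so the final $R$ has the required tables within $e^{\pm\delta}$. Moreover, $R/g_k$ is a product of functions of the $x_{F_i}$. Summing out the nodes in reverse order, using (C2), shows that its normalization is a product of tables $\theta_i$.

*Two sources.* Write $K=K_1\cup K_2$ according to source. By (C3), each part is totally ordered by $\prec$. Let the first node $a$ of $K$ belong to $K_1$, let $b$ be the first node of $K_2$, and put $Y=\mathrm{pa}(b)$.

We claim that $K_2=T_b$. Proposition 7(c) gives $K_2\subseteq T_b$. Node $a$ is coupled with some $b'\in K_2$ and has parents $Z$, so $a\in N_{b'}\subseteq N_b$. Thus $a$ is a spring of $b$. Proposition 9 gives $a\in N_v$ for all $v\in T_b$. Each such $v$ is coupled with $a$, so it lies in $K_2$.

Consequently, the parents of $K_1$ lie in $K_1\cup Z$ and those of $K_2$ lie in $K_2\cup Y$, with $Z\subseteq Y\subseteq Z\cup K_1$. The chain rule and Proposition 7(d) give
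$$Q_1(x_{K_1}\mid x_Z)=\prod_{i\in K_1}\eta_i,\qquad Q_2(x_{K_2}\mid x_Y)=\prod_{i\in K_2}\eta_i .$$

Condition on $x_Y$. Under $P$, the vectors $X_{K_1\setminus Y}$ and $X_{K_2}$ are independent, with laws $p_1$ and $p_2$. Their respective laws $\mu_1$ under $Q_1$ and $\mu_2$ under $Q_2$ are known. Viewing $g_1$ and $g_2$ as matrices, we have
$$p_1\propto\frac{\mu_1}{g_1p_2},\qquad p_2\propto\frac{\mu_2}{g_2^{\mathsf T}p_1}. \tag{3}$$

A matrix with entries in $[\tau,1]$ contracts Hilbert's metric, $\max\log(p/p')-\min\log(p/p')$, by a factor of at most $(1-\tau)/(1+\tau)$ (Birkhoff, 1957). Dividing a fixed positive vector entrywise by $p$ is an isometry. As in Franklin and Lorenz (1989), system (3) therefore has a unique solution, and iteration reaches relative error $\xi'$ in a number of steps polynomial in $1/\tau$ and $\log(1/\xi')$.

This determines $P(x_{K_2}\mid x_Y)$, then $P(x_{K_1}\mid x_Z)\propto Q_1(x_{K_1}\mid x_Z)/(g_1p_2)$, and finally $\theta_K$. These operations, and the passage from $\theta_K$ to the source tables, enlarge relative errors only by a constant factor. ∎

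### A.3 Three Designs That Simulate Circuits

A *pattern* is one of the following designs, in which every variable is a parent of $S$.

- **Pattern I.** $U$ is unbiased, and $C,D$ share a source. There is a link $U\to C$ and possibly a link $C\to D$.
- **Pattern II.** $A,B,C,D$ share a source, and $A\to C\leftarrow B$. Node $D$ is linked to neither of $A,B$, to $B$ only, or to both. At most one link points into $D$.
- **Pattern III.** $A,B$ have source 1 and $C$ has source 2. The only possible link is $B\to C$.

Put $\gamma=2^{-13}$. Let $1/\delta$ be a sufficiently large integer, and put $\varepsilon=\delta/n$ and $\rho=\varepsilon^4$. We write $x\approx y$ when $x/y=e^{O(\delta)}$. Implied constants may depend on $\gamma$ and the design, but not on $n$ or $\delta$.

Let $\alpha$ be an $n\times n$ matrix with $\alpha_{vv}=1$ and other entries in $[\varepsilon,512]$.

**Proposition 11** *Each pattern has an instance from every $O(\delta)$-solution of which one can compute $s_1,\dots,s_n\in(0,1]$ satisfying*
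$$s_v\approx\frac{h_v}{\sum_c\alpha_{vc}h_c},\qquad\text{where } h_v=\gamma+s_v. \tag{4}$$
*The state spaces have size at most $n+1$, and $1/\tau$ is polynomial in $n$. The instance is continuous in $\alpha$, and $s$ is continuous in $(\alpha,\theta)$.*

**Proof** We specify selection tables up to scale. By (1), each row of $\theta_i$ is proportional to $\eta_i/\lambda_i$ up to $\approx$.

*Patterns I and II.* Let $C$ take values in $\{1,\dots,n\}$, let $U,A,D$ take values in $\{0,\dots,n\}$, and let $B$ take values in $\{0,1\}$. In Pattern I, $U$ is uniform and we put $z=U$. In Pattern II, put $z=AB$, and in every row let
$$\eta_A(0):\eta_A(v)=1:\varepsilon,\qquad \eta_B(0):\eta_B(1)=1:\varepsilon^2 .$$
Here and below $v\ge1$. In every row of $D$, let $\eta_D(0):\eta_D(v)=1:\rho$.

Put $\kappa(v,c)=1$ if $c=v$, and $\kappa(v,c)=\varepsilon$ otherwise. Let $\eta_C$ be uniform when $z=0$, and let $\eta_C(c\mid z=v)\propto\alpha_{vc}\kappa(v,c)$. With a constant $\pi$ chosen below, define the selection table $w(z,c,d)$ by
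$$w(0,c,d)=\begin{cases}\pi&d=0\\ \gamma\pi&d\ge1,\end{cases}\qquad
w(v,c,d)=\begin{cases}\kappa(v,c)&d=c\\ \rho^2\kappa(v,c)&d\ne c.\end{cases}$$

Set $s_v=\theta_C(v\mid z=v)$. It suffices to prove that
$$P(D=c\mid z=v,\ C=c)\approx\rho/h_c . \tag{5}$$
Indeed, (5) gives $\lambda_C\approx\kappa(v,c)\rho/h_c$ in row $z=v$. Then $\theta_C(c\mid z=v)$ is approximately proportional to $\alpha_{vc}h_c$, which is (4).

We use two estimates. First,
$$\sum_{v\ge1}\sum_c\theta_C(c\mid z=v)\,w(v,c,d)=\begin{cases}O(\delta)&d=0\\ s_d+O(\delta)&d\ge1.\end{cases} \tag{6}$$
For $d\geq1$, the same holds if only the terms with $c=d$ are kept. Second, $w(z,c,d)\ge\gamma w(z,c,0)$. In Cases 1–3 below, where $D$ has no child other than $S$, this forces $\theta_D(d\mid\cdot)=O(\rho)$ for $d\ge1$, and hence $\theta_D(0\mid\cdot)\approx1$.

*Case 1: Pattern I without $C\to D$.* Take $\pi=1$. By (6), $\lambda_D(d)/\lambda_D(0)\approx h_d$ for $d\geq 1$. This gives (5).

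*Case 2: Pattern I with $C\to D$.* Take $\pi=n$. In row $z=0$ we have $\lambda_C\approx\pi$, so $\theta_C(c\mid z=0)\approx1/n$. In row $C=c$, estimate (6) shows that the ratio of $\lambda_D$ at $D=c$ to its value at $D=0$ is $\approx h_c$. This gives (5).

Before treating Pattern II, we show that $P(A=v\mid d)\approx\varepsilon$ and $P(A=0\mid d)\approx1$. Under $P$, the variables $A$ and $B$ are independent given $D$. When $B=0$, the weight depends only on $D$. Hence $Q(a\mid B=0,d)=P(a\mid d)$.

- If $D$ is linked to both $A$ and $B$, the reported tables give $Q(a\mid d)\approx\eta_A(a)$ and $Q(B=1\mid d)=O(\varepsilon^2)$. Thus $P(a\mid d)=Q(a\mid d)+O(\varepsilon^2)$.
- Otherwise $P(a\mid d)=P(a)$, and $Q(B=1)=O(\varepsilon^2)$ gives $P(a)=Q(a)+O(\varepsilon^2)$, where $Q(a)\approx\eta_A(a)$.

The claim follows in both situations.

*Case 3: Pattern II with $D$ unlinked.* Take $\pi=\varepsilon^3$. We have $E_P[w\mid z=0]\approx\pi$ and $E_P[w\mid z=v]=O(\rho)$. Thus $\lambda_B(0)\approx\lambda_B(1)$ and $P(B=1)\approx\varepsilon^2$. So $P(z=v)\approx\pi$ and $P(z=0)\approx1$. Again (6) gives $\lambda_D(d)/\lambda_D(0)\approx h_d$, and (5) follows.

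*Case 4: Pattern II with $D$ linked to $B$.* Take $\pi=\varepsilon$. By (6), $E_P[w\mid B=1,d]$ is $\approx\varepsilon$ for $d=0$ and $\approx\varepsilon h_d$ otherwise. The reported tables give $Q(d\mid B=1)\approx\eta_D(d)$, so $P(d\mid B=1)\approx\rho/h_d$ for $d\ge1$. Since $P(A=v\mid d)\approx\varepsilon$ for all $d$, conditioning also on $A=v$ preserves this estimate. As $C$ is independent of $D$ given $A$ and $B$, we obtain (5).

*Pattern III.* Let $A,B$ take values in $\{0,\dots,n\}$ and $C$ in $\{1,\dots,n\}$. Let $\eta_B$ and $\eta_C$ be uniform, and let $\eta_A(0):\eta_A(v)=1:\rho$. Put $\alpha_{0c}=1$ and define
$$w_1=\alpha_{bc}\cdot\begin{cases}1&a=0\text{ or }a=b=c\\ \gamma&a\ne0,\ b=0\\ \varepsilon&\text{otherwise,}\end{cases}\qquad
w_2=\begin{cases}1&a=c\\ \rho^2&a\ne c.\end{cases}$$

Since $\varepsilon\le\lambda_A(v)/\lambda_A(0)\le1$, we have $\theta_A(0)\approx1$ and $\theta_A(v)\ge\rho/2$. Hence $\lambda_C\approx\theta_A(c)$ in every row. All rows of $\theta_C$ are therefore $\approx p$, where $p$ is the distribution with $p_c\propto1/\theta_A(c)$.

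Put $J_b=\sum_c\alpha_{bc}p_c$ and $s_v=p_v/J_v$. Then $\lambda_B(b)\approx J_b$, so $\theta_B(b)\approx\theta_B(0)/J_b$. Substitution gives
$$\lambda_A(v)\approx\theta_B(0)\,\bigl(\gamma+s_v+O(n\varepsilon)\bigr)\approx\theta_B(0)\,h_v .$$
So $p_v$ is approximately proportional to $h_v$, which is (4). ∎

### A.4 Every Irregular Block Contains a Pattern

We may *specialize* a design by merging sources, or by making a source unbiased. These operations amount to choosing equal or constant selection tables. An instance of a specialization is therefore an instance of the original design.

A *wiring* assigns each variable of a pattern to a *host* node with the corresponding source. The state of every node is a tuple of *registers*, each holding one of the following:

- a variable hosted at that node;
- a *pad*, which is an independent uniform residue modulo $n+1$, generated at an unbiased node;
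- a copy of a register of a parent;
- a *difference*, modulo $n+1$, of two registers of parents.

A node with nothing to hold is constant. A node *sees* the registers of its parents. To *send* a value along a directed path is to copy it at each node of the path other than $S$. The use of pads is the standard one-time-pad construction. We impose three requirements.

- **(W1)** The pattern variables can be computed from the registers of $W$.
- **(W2)** The host of a biased variable sees that variable's parents in the pattern. It sees no other pattern variable and no pad.
- **(W3)** Differences occur only for Pattern I, and the later of the hosts of $C$ and $D$ sees all of them. Given the differences seen by the earlier host, $U$ is uniform, and the other differences are independent of the pair formed by $U$ and the earlier host's variable. This holds whatever tables the two hosts use for their variables.

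In Pattern II we also allow $D$ and one of $A,B$ to share a host that sees nothing. This counts as a link from $D$ to that variable.

**Proposition 12** *If a pattern can be wired into a design, then Proposition 11 holds for that design, with state spaces of polynomial size.*

**Proof** Define ideal tables $\eta^0$ as follows. Hosted variables follow the reported tables of the pattern, reading each parent from a fixed register. Pads are uniform, and all other registers are deterministic. Apply the pattern's selection tables to the values computed in (W1), scaled to lie in $[\omega,1/2]$ with $1/\omega$ polynomial in $n$. To obtain strictly positive reports, put $\eta=(1-\zeta)\eta^0+\zeta\cdot\text{uniform}$.

By (1), a $\delta$-solution satisfies $e^{-\delta}\omega\eta\le\theta\le e^\delta\eta/\omega$ entrywise. Call a joint state *valid* if it has positive probability under $\eta^0$. Under $P$ and each $Q_k$, every valid state has at least an inverse polynomial probability, uniformly in $\zeta\le1/2$. The invalid states have total probability at most $\zeta$ times a polynomial.

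Choose $\zeta$ to be a sufficiently small inverse polynomial. Delete the entries of $\theta$ at which $\eta^0$ vanishes, renormalize, and reset the unbiased tables to $\eta^0$. The probability of every event containing a valid state changes by a factor $e^{O(\delta)}$. The new network thus matches $\eta^0$ up to $\approx$ on all rows that can occur.

If there are no differences, (W2) says that its host tables form an $O(\delta)$-solution of the pattern. Otherwise, condition on the value zero for all differences seen by the earlier host. By (W3), $\lambda$ at the later host does not depend on the remaining differences. By (1), rows of its table that differ only in those differences agree up to $\approx$. Replacing them by a fixed one among them gives an $O(\delta)$-solution of the pattern. All these operations are continuous in $\theta$ and take polynomial time. ∎

**Proposition 13** *If a block $K$ violates (C1), Pattern I can be wired into a specialization.*

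**Proof** Merge all selected sources. Call $(o,j,i)$ a *witness* if $i,j\in K$ are coupled, $o$ is unbiased, and there is a directed path from $o$ to $j$ whose nodes before $j$ avoid $\mathrm{pa}(i)$.

A witness exists. Since $K$ is connected, there are coupled $i,j\in K$ and a node $o\in\mathrm{pa}(j)\setminus(K\cup\mathrm{pa}(i))$. The complete set $\mathrm{fa}(j)$ meets $N_i$, so $o\in N_i$. If $o$ were biased, its block would lie above $K$. Then $j$ would be an ancestor of $o$, which is impossible.

Let $e$ be the earlier and $l$ the later of $i,j$. Choose a witness with $l$ as early as possible.

Suppose first that $e$ is not an ancestor of $l$. Host $U,C,D$ at $o,j,i$, respectively. Send $U$ along the witness path, send $U$ and $C$ from $j$ to $S$, and send $D$ from $i$ to $S$. This is a wiring without the link $C\to D$.

Otherwise take $t_0,\dots,t_m$ from Proposition 8(b). If $t_{k+1},\dots,t_m$ are unbiased, a value $u_k$ held at $t_k$ can be *transmitted secretly*, as follows.

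1. Generate a pad $u_q$ at each $t_q$ with $q>k$.
2. For $k\le q<m$, send $u_q$ and $u_{q+1}$ within $N_l$ to parents of $c_q$, and store their difference at $c_q$.
3. Send each difference through $l$ to $S$, and send $u_m$ to $S$ within $N_l$.

Then $S$ can recover $u_k$, while $l$ sees only the differences. These are jointly uniform for each fixed value of $u_k$.

*Case 1: all the $t_k$ are unbiased.* Host $U,C,D$ at $t_0,e,l$. Send $U$ within $N_l$ to a parent of $e$, and also transmit it secretly. Send $C$ through $l$ to $S$, and send $D$ to $S$. Node $e$ sees no pad, since it lies in no basin $\mathcal B(t_k)$ with $k\ge1$. The differences are independent of $U$, so (W3) holds. This is a wiring with the link $C\to D$.

*Case 2: some $t_k$ is biased.* Let $r=t_k$ be the biased spring of largest index. It belongs to $K$ and is an ancestor of $l$. Also $e\not\prec r$, because $N_l\subseteq N_r$. We claim that some directed path from $o$ to $l$ avoids $\mathrm{pa}(r)$.

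If $j=e$, the witness path avoids $\mathrm{pa}(l)\supseteq\mathrm{pa}(r)$ before reaching $e$. In particular $r\ne e$. If $r$ and $e$ were coupled, $(o,e,r)$ would be an earlier witness. Hence $r\prec e$, so $r$ is an ancestor of $e$, and any continuation of the path from $e$ to $l$ avoids $\mathrm{pa}(r)$.

If $j=l$, the witness path avoids $\mathrm{pa}(e)$ and lies in $N_e$. If it contained a parent of $r$, then $r\neq e$ and $r\not\prec e$, so $(o,r,e)$ would be an earlier witness. This proves the claim.

Host $U,C,D$ at $o,l,r$. Send $U$ along the path just found, send $U$ and $C$ from $l$ to $S$, and transmit $D$ secretly. Since $\mathrm{pa}(r)\subseteq\mathrm{pa}(l)$, node $r$ sees at most differences between pads. The difference involving $D$, if there is one, is computed at a descendant of $r$. It is uniform given $U$, $D$ and the other differences. So (W3) holds, and we have a wiring without the link $C\to D$. ∎

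**Proposition 14** *If $K$ satisfies (C1) but violates (C2), Pattern II can be wired into a specialization.*

**Proof** Merge all selected sources. Let $K^+$ consist of the nodes of $K$ that have two unlinked parents in $K$, together with their descendants in $K$. Let $K^-=K\setminus K^+$. Both sets are nonempty. Let $l$ be the first node of $K^+$ such that $e\not\prec l$ for some $e\in K^-$. It exists because $K$ is connected.

Some $i\in K^-$ has a directed path to $S$ avoiding $\mathrm{pa}(l)$. If $e$ is not an ancestor of $l$, take $i=e$. Otherwise apply Proposition 8(b). The two consequences of (C1) show in turn that $t_0,c_0,t_1,\dots,t_m$ lie in $K$. Since $N_l\subseteq N_{t_m}$, the choice of $l$ forces $t_m\in K^-$. Take $i=t_m$.

Let $c$ be the first node of $K^+$ among $l$ and its ancestors. It has unlinked parents $a,b\in K^-$. Host $A,B,C,D$ at $a,b,l,i$. Send $A$ and $B$ directly to $c$, and from there through $l$ to $S$. Send $C$ to $S$, and send $D$ along the path just found.

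Node $l$ sees exactly $A$ and $B$. Neither $c$ nor any descendant of it is a parent of a node of $K^-$. Hence $a$ and $b$ see at most $D$. Node $i$ sees at most one of $A,B$, since its parents in $K$ are linked. If $i$ equals $a$ or $b$, it sees nothing. Exchanging the names $A$ and $B$ if necessary, we obtain Pattern II. ∎

**Proposition 15** *If $K$ satisfies (C1) and (C2) but violates (C3), Pattern I or III can be wired into a specialization.*

**Proof** Merge the selected sources into two, so that both occur in $K$ and some coupled pair in $K$ has source 1. If $K$ uses three or more sources, this is done by choosing a coupled pair with different sources, merging those two into source 1, and merging the rest into source 2.

Let $L\subsetneq K$ be the component containing this pair in the coupling relation restricted to source 1. It is a block of the specialization in which source 2 is unbiased. If it violates (C1), Proposition 13 applies. Assume therefore that all its nodes have the same parents $Y$ outside $L$.

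Let $r$ be the first node of $L$, so that $\mathrm{pa}(r)=Y$, and let $y\in L$ be coupled with $r$. Then $r$ is a spring of $y$. By Proposition 9(a), it has a directed path to $S$ avoiding $\mathrm{pa}(y)$. Send the variable hosted at $r$ along this path, and the one hosted at $y$ along any path to $S$. Neither host sees the other's variable.

Some $v\in K\setminus L$ is coupled with a node $y'\in L$. It has source 2, and $\mathrm{fa}(v)$ meets $N_{y'}\subseteq N_r$.

Suppose that $v$ is an ancestor of $r$ or $y$. Paths enter $L$ through $Y$, so it is an ancestor of both. Let $t$ be a spring of $r$ whose basin contains $v$. Then $t\in K\setminus L$ and $t$ is coupled with $r$, so it has source 2. By Proposition 9(a), it has a directed path to $S$ avoiding $Y$, and hence avoiding $L$. Host $A,B,C$ at $r,y,t$, and send $C$ along this path. No host sees another's variable.

Suppose instead that $v$ is an ancestor of neither. Host $C$ at $v$ and send it to $S$. It is seen by neither $r$ nor $y$. If $v\notin T_y$, then $v$ does not see the variable of $y$. If $v\in T_y$, it does not see the variable of $r$, by Proposition 9(b). Call an unseen variable $A$ and the other $B$. This gives Pattern III. ∎

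### A.5 Completion of the Proof

**Proof [Theorem 4]** (a) By Proposition 7, the equations of a block involve only its own tables, those of higher blocks, and the unbiased tables. Apply Proposition 10 from the highest block downward, using uniform tables for the blocks not yet treated. Each step is unique and leaves the equations already solved unaffected. In particular, approximation errors do not accumulate.

(b) By Propositions 12–15, for each matrix $\alpha$ the design has an instance whose $\delta$-solutions satisfy (4). Fix $\delta\le1/16$ so small that (4) holds within a factor of 2.

Put $I_v=\sum_{c\ne v}\alpha_{vc}h_c$. If $I_v\le1/4$, then $h_v>s_v\ge h_v/(2(h_v+I_v))$ gives $h_v>1/4$. If $I_v\ge4$, then $s_v\le h_v/2$, so $h_v\le2\gamma$. Thus
$$I_v\le\tfrac14\ \Longrightarrow\ h_v>\tfrac14,\qquad I_v\ge4\ \Longrightarrow\ h_v\le2\gamma. \tag{7}$$
Give $v$ the value $1$ if $h_v>1/4$, the value $0$ if $h_v\le2\gamma$, and the value $\bot$ otherwise. Off-diagonal entries of $\alpha$ that we do not specify are set to $\varepsilon$. Together they contribute at most $2n\varepsilon\le1/8$ to $I_v$.

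*Hardness.* We reduce from Pure-Circuit, which is PPAD-complete (Deligkas et al., 2022, Theorem 2.1). Its input is a circuit, possibly cyclic, in which each node is the output of exactly one gate. The task is to assign values in $\{0,1,\bot\}$ subject to two kinds of gate.

- A NOR gate outputs $1$ if both inputs are $0$, and outputs $0$ if some input is $1$.
- A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$, and if the input is in $\{0,1\}$ both outputs equal it.

For a NOR gate with output $v$, set $\alpha_{vc}=16$ at each input $c$. An input of value $1$ gives $I_v\ge4$, and two inputs of value $0$ give $I_v\le64\gamma+1/8\le1/4$. By (7), the gate is satisfied. With a single input, this is a NOT gate.

For a PURIFY gate with input $c$, add two indices that receive $c$ with weights $16$ and $512$. Both negate an input in $\{0,1\}$, because $1024\gamma=1/8$. If $h_c\le1/128$, the first has value $1$. If $h_c\ge1/128$, the second has value $0$. Following each by a NOT gate produces the required outputs.

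All entries of the resulting instance have polynomially bounded numerators and denominators, so the reduction is polynomial.

*Membership.* The map $F$ of Theorem 1 is computable in polynomial time. It is $O(|V|)$-Lipschitz in logarithmic coordinates, and hence polynomially Lipschitz on its cube. By (1), a point that it moves by at most $\delta\tau/4$ in each coordinate yields a $\delta$-solution. Finding such a point is in PPAD (Papadimitriou, 1994; Etessami and Yannakakis, 2010).

*Multiplicity.* Take $m$ disjoint pairs of indices, where $2^m\ge M$, and let the members of each pair receive one another with weight $16$. Call the resulting instance $\mathcal I$. Let $\mathcal I'$ be any instance whose entries are within a factor $e^{\pm\delta/3}$ of those of $\mathcal I$.

Choose a *winner* and a *loser* in each pair, and form a path of instances. At the start, each winner receives its loser with weight $\varepsilon$. Raise these weights continuously to $16$, and then follow the straight segment from $\mathcal I$ to $\mathcal I'$. Solutions on that last segment are $\delta$-solutions of $\mathcal I$, so (7) holds along the whole path.

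Consider the set of pairs consisting of a point of the path and a solution at that point. Let $E$ be the subset on which every loser has $h\le2\gamma$. It is closed. It is also relatively open: if every loser has $h<4\gamma$, then (7) gives every winner the value $1$, and therefore every loser the value $0$. At the start of the path, all solutions lie in $E$.

Browder (1960) proved that, for a continuous family of self-maps of a cube indexed by $[0,1]$, the set of pairs of a parameter and a fixed point has a connected subset meeting both ends. Apply this to the maps $F$ along our path, using a common lower bound $\tau$. The connected subset meets $E$, so it lies in $E$. Hence $\mathcal I'$ has a solution in which all winners have value $1$ and all losers have value $0$. The $2^m$ choices of winners give distinct solutions. ∎
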